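# A Short Proof of Convergence for Active Constraints Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the theorem of Carlone, Srivastava, Bullo, and Calafiore on the active constraints consensus algorithm. The theorem concerns a random convex program whose feasible subproblems have unique minimizers and whose constraints are spread over a fixed, strongly connected network. It states that every node finds the optimal value, the solution, and the active set in finite time. We obtain the three conclusions together, and also the stopping rule, by applying one comparison between convex programs along a walk through the owner of each constraint. The proof uses no support constraints, essential sets, or locality property, and it has no separate consensus step. General position is needed only to bound the message size, and the violation probability is preserved without assuming nondegeneracy.**

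## I. Introduction

A *random convex program* (RCP) replaces an uncertain convex constraint by finitely many samples of it, and its solution carries probabilistic guarantees with respect to samples not yet seen [1]. When the samples belong to different processors, one would like to solve the program without collecting them in one place. The *active constraints consensus* (ACC) algorithm of Carlone, Srivastava, Bullo, and Calafiore [2] does so. Each node repeatedly solves a local program and forwards the constraints that are tight at its solution. The main theorem of [2], its Proposition 4, shows that this procedure recovers the centralized solution and active set in finite time, provided that the network is strongly connected and minimizers are unique.

The algorithm descends from the *constraints consensus* method of Notarstefano and Bullo [3], and so does its analysis. The proof in [2] first relates support, essential, and active constraints. It then shows in turn that the local values stabilize, that their limits agree, that the common limit is optimal (by an induction based on the locality property), and that the active constraints reach all nodes. The journal version [4] also adapts the proof in [3] and also passes through essential sets. It adds a treatment of infeasible programs and confines general position to the message bound. Later analyses of related methods [5], [6], [7] prove agreement as a separate step as well. They concern bases or cutting planes, and do not identify the full active set.

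In this paper, we derive the convergence claims of [2] from a single optimality test: if the local value of a node is the same at two times that are twice the graph diameter apart, then at the later time the node holds the global solution and the global active set. A monotone sequence with finitely many values must pass this test, and the theorem follows.

The ingredients have precedents. Comparing values along a round trip is the idea behind the halting condition in [3, Theorem IV.6], and the two-step inequality that we use is displayed in the proof of [6, Theorem 1]. That an unchanged value signals convergence of ACC is stated, and used in the analysis, in [4, Remark 1]. Deducing optimality from the feasibility of the solution of a relaxation is standard for these methods [5], [6], [7]. Our segment argument is classical, and a version of it appears in [2, Appendix II]. The simplification consists in making that argument yield an *equality case* that preserves both the minimizer and the active constraints. With this equality case, the round trip alone does the work of the agreement step, the locality induction, and the propagation of active constraints.

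Section II fixes the notation, and Section III proves two facts about a single convex program. Section IV states the algorithm and proves the theorem. Section V gives two examples, and Section VI concludes. Tie-breaking is treated in the Appendix.

## II. Preliminaries

Let $X\subseteq\mathbb R^d$ be closed and convex, let $a\in\mathbb R^d$, and let $C$ be a finite set indexing convex, hence continuous, functions $f_c:\mathbb R^d\to\mathbb R$. For $H\subseteq C$, consider

$$P[H]:\quad \min_{x\in X}\ a^\top x\quad\text{subject to}\quad f_c(x)\le 0,\ \ c\in H. \tag{1}$$

Its optimal value is $J^*(H)$, with $J^*(H)=\infty$ if it is infeasible. Adding constraints cannot lower this value.

*Definition 1 (Unique Minimum Condition):* The condition holds if every feasible $P[H]$, $H\subseteq C$, has exactly one minimizer, denoted by $x^*(H)$. □

As in [2], this condition is assumed throughout.

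*Definition 2 (Active Set):* If $P[H]$ is feasible, its active set is $\mathtt{ac}(H)=\{c\in H: f_c(x^*(H))=0\}$. □

The active set of an infeasible program is left undefined in [2], while in [4] a node that detects infeasibility transmits a flag. We encode this flag as an extra constraint $\bot$, with $f_\bot\equiv1$, which no point satisfies. If $H\subseteq C\cup\{\bot\}$ is infeasible, we set $\mathtt{ac}(H)=\{\bot\}$ and let $x^*(H)$ be the symbol $\mathtt{NaN}$. These conventions play no role when $P[C]$ is feasible.

*Definition 3 (General Position):* Let $d_{\rm comb}=d$ if $P[C]$ is feasible, and $d_{\rm comb}=d+1$ otherwise. The constraints are in general position if at most $d_{\rm comb}$ of the functions $f_c$, $c\in C$, vanish at any one point of $X$. □

## III. Properties of the Active Set

The following comparison is all that the convergence proof requires of convexity.

*Proposition 1 (Comparison):* Let $H,K\subseteq C\cup\{\bot\}$ satisfy $\mathtt{ac}(H)\subseteq K$. Then $J^*(H)\le J^*(K)$. If equality holds, then $x^*(H)=x^*(K)$ and $\mathtt{ac}(H)\subseteq\mathtt{ac}(K)$.

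*Proof.* If $P[H]$ is infeasible, then $\bot\in K$ and the claims hold by convention. It remains to consider the case $J^*(K)\le J^*(H)<\infty$. Put $x=x^*(H)$, $y=x^*(K)$, and $z=x+\lambda(y-x)\in X$, with $0<\lambda\le1$. The point $z$ satisfies the constraints in $\mathtt{ac}(H)$, because $x$ and $y$ do. For small $\lambda$ it also satisfies the other constraints in $H$, because they are strict at $x$. Since $a^\top z\le a^\top x$, uniqueness forces $z=x$, that is, $y=x$. Hence the two values are equal, and every constraint in $\mathtt{ac}(H)\subseteq K$ is tight at $x^*(K)$. □

Taking $K=\mathtt{ac}(H)$, which is a subset of $H$ in the feasible case, gives

$$J^*(\mathtt{ac}(H))=J^*(H),\qquad x^*(\mathtt{ac}(H))=x^*(H). \tag{2}$$

The next fact is used only for the violation probability. It is familiar in RCP theory [1], [4], and we include a proof that allows $X$ to be unbounded.

*Proposition 2 (Violation):* Let $P[H]$ be feasible and let $g:\mathbb R^d\to\mathbb R$ be convex. Adding the constraint $g\le0$ to $P[H]$ raises the optimal value if and only if $g(x^*(H))>0$.

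*Proof.* Put $x=x^*(H)$. If $g(x)\le0$, then $x$ remains optimal. Otherwise, $g>0$ on a closed ball of some radius $r>0$ about $x$. Suppose that there are feasible points $y_m$ of the new program with $a^\top y_m\to J^*(H)$. They lie outside the ball, so each segment $[x,y_m]$ meets its boundary at a point $z_m$. This point is feasible for $P[H]$, and $a^\top z_m\le a^\top y_m$. Any limit point of $(z_m)$ is then a minimizer of $P[H]$ at distance $r$ from $x$, contradicting uniqueness. □

## IV. Distributed Random Convex Programs

### A. Problem Statement

Let $f(x,\delta)$ be real-valued and convex in $x\in\mathbb R^d$ for every $\delta\in\Delta$. Let $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ consist of independent samples from a distribution $\mathbb P$ on $\Delta$. The RCP is $P[C]$, with $C=\{1,\dots,N\}$ and $f_c=f(\cdot,\delta^{(c)})$. We make the customary measurability assumptions on $f$ and on the optimal values and minimizers.

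The network is a fixed digraph $G$ on the nodes $1,\dots,n$. Node $i$ knows a prescribed set $C_i\subseteq C$, where $\bigcup_iC_i=C$, and it receives messages from the nodes in $\mathcal N_{\rm in}(i)$.

*Definition 4 (Violation Probability):* For a constraint set $H$, let
$$V^*(H)=\mathbb P\{\delta\in\Delta: J^*(H\cup\{\delta\})>J^*(H)\},$$
where $H\cup\{\delta\}$ means that $f(\cdot,\delta)\le0$ is added to $H$. We write $V^*(\omega)$ for $V^*(C)$. □

### B. Convergence to the Scenario Solution

The assumptions are those of [2].

*Assumption 1:* The digraph $G$ is strongly connected. We denote its diameter by $D$. □

*Assumption 2:* With probability one, the constraints in $C$ are in general position. □

**Algorithm 1** Active Constraints Consensus [2], at node $i$

1. *Initialization:* set $L_i(0)=C_i$ and $A_i(0)=\mathtt{ac}(L_i(0))$.
2. *Update:* for $t=0,1,\dots$, transmit $A_i(t)$ and set
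$$L_i(t+1)=C_i\cup A_i(t)\cup\bigcup_{j\in\mathcal N_{\rm in}(i)}A_j(t),\qquad A_i(t+1)=\mathtt{ac}(L_i(t+1)).$$
3. *Exit:* stop as soon as $A_i$ has been unchanged for $2D+1$ consecutive updates.

We first let the updates run forever. Corollary 5 shows that the exits do not affect the result.

The *local value* and the *local solution* are $J_i(t)=J^*(A_i(t))$ and $x_i(t)=x^*(A_i(t))$. By (2), they are also the value and the solution of $P[L_i(t)]$. If $P[C]$ is feasible, the flag is never raised and $L_i(t)\subseteq C$. Thus, in every case,

$$J_i(t)\le J^*(C). \tag{3}$$

*Proposition 3 (Optimality Test):* Under the unique minimum condition and Assumption 1, suppose that $J_i(t)=J_j(t+2D)$ for some time $t$ and some nodes $i,j$, possibly equal. Then
$$J_j(t+2D)=J^*(C),\qquad x_j(t+2D)=x^*(C),\qquad A_j(t+2D)=\mathtt{ac}(C).$$

*Proof.* If $u=v$ or $u\in\mathcal N_{\rm in}(v)$, then $\mathtt{ac}(L_u(s))\subseteq L_v(s+1)$, so Proposition 1 applies to $L_u(s)$ and $L_v(s+1)$. Any node can be reached from any other in exactly $D$ such steps. Hence, for all nodes $u,v$ and all times $s$,

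$$J_u(s)\le J_v(s+D),\quad\text{and equality implies}\quad x_u(s)=x_v(s+D),\ \ A_u(s)\subseteq A_v(s+D). \tag{4}$$

If $J_j(t+2D)=\infty$, then $P[C]$ is infeasible by (3), and the claims hold by convention. Otherwise, put $x=x_j(t+2D)$ and $A=A_j(t+2D)$. Take any $c\in C$ and a node $k$ with $c\in C_k$. By (4),
$$J_i(t)\le J_k(t+D)\le J_j(t+2D).$$
The two ends are equal, so $x_k(t+D)=x$ and $A_k(t+D)\subseteq A$. Since $c\in L_k(t+D)$, it follows that $f_c(x)\le0$, and that $c\in A$ if $f_c(x)=0$.

As $c$ was arbitrary, $x$ is feasible for $P[C]$, and so $x=x^*(C)$ by (3). Moreover, $A$ contains every constraint of $C$ that is tight at $x$, and by definition it contains no other. □

We can now prove the main theorem of [2].

*Proposition 4 (Properties of ACC):* Under the unique minimum condition and Assumption 1, there is a finite $T$ such that the following hold at every node $i$:

i) if Assumption 2 also holds, then almost surely every transmitted set $A_i(t)$ has at most $d_{\rm comb}$ elements;

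ii) $J_i(t)$ is nondecreasing in $t$ and equals $J^*(C)$ for $t\ge T$;

iii) $x_i(t)=x^*(C)$ for $t\ge T$;

iv) $A_i(t)=\mathtt{ac}(C)$ for $t\ge T$;

v) $V^*(A_i(t))=V^*(\omega)$ for $t\ge T$.

*Proof.* The set $A_i(t)$ is either $\{\bot\}$ or a set of constraints that are tight at one point of $X$. This gives the first statement.

Since $A_i(t)\subseteq L_i(t+1)$, the sequence $J_i(t)$ is nondecreasing. It takes finitely many values because $C$ is finite. All $n$ sequences are therefore constant from some time $t_0$ on. Proposition 3 with $j=i$ gives the second, third, and fourth statements, with $T=t_0+2D$.

Finally, let $t\ge T$. If $P[C]$ is feasible, then $P[A_i(t)]$ and $P[C]$ have the same minimizer. By Proposition 2, the same samples $\delta$ raise their values. If $P[C]$ is infeasible, both values are infinite and both violation probabilities are zero. □

Statement (v) is asserted in [2] for almost surely nondegenerate programs. The equality does not need that hypothesis, and it transfers to each node any bound on $V^*(\omega)$ that is available from [1].

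*Corollary 5 (Halting):* Under the unique minimum condition and Assumption 1, let the nodes use the exit test of Algorithm 1, or the weaker test $J_i(t-2D)=J_i(t)$ of [4]. Even if a node falls silent on exit, every node exits in finite time holding $\mathtt{ac}(C)$ and $x^*(C)$.

*Proof.* By Proposition 4, some node exits. Let the first exit occur at node $i$ at time $\tau$. With either test, $J_i(\tau-2D)=J_i(\tau)$, and this value is $J^*(C)$ by Proposition 3. By (3) and (4), every node $j$ has $J_j(\tau)=J_i(\tau-2D)$. Proposition 3 then gives $A_j(\tau)=\mathtt{ac}(C)$.

The next set built by node $j$ is therefore $C_j\cup\mathtt{ac}(C)$, whichever neighbors still transmit. In the feasible case this set lies between $\mathtt{ac}(C)$ and $C$, so its minimizer is $x^*(C)$ by (2). In the infeasible case it contains $\bot$. Either way its active set is $\mathtt{ac}(C)$. By induction no candidate set changes again, and all nodes exit. □

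*Remark 1 (The time $T$):* As in the proof in [2], $T$ is a time by which the candidate sets have settled. If $N>d$, and Assumption 2 and the unique minimum condition hold almost surely, then almost surely $T$ can be taken to be the *first* time at which all local values equal $J^*(C)$.

Indeed, $\mathbb P\{f(x,\delta)=0\}=0$ for every $x\in X$. Otherwise all $N$ constraints would be tight at $x$ with positive probability, giving a feasible program that is not in general position. By independence, almost surely no constraint $c$ is tight at $x^*(H)$ for any feasible $H\subseteq C\setminus\{c\}$. Now suppose that $J_i(t)=J^*(C)<\infty$. Proposition 1 gives $x^*(L_i(t))=x^*(C)$, so every $c\in\mathtt{ac}(C)$ must belong to $L_i(t)$. Hence $A_i(t)=\mathtt{ac}(C)$. If $J_i(t)=J^*(C)=\infty$, the same holds by convention. □

## V. Examples

In both examples we minimize $x_2$ over the triangle $X=\{x\in\mathbb R^2:|x_1|\le x_2\le3\}$. There are $N=d=2$ constraints, so general position is automatic.

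*Example 1 (The lag $2D$ cannot be shortened):* Let $G$ be a bidirectional path on $n=D+1\ge2$ nodes. Node $1$ owns $f_1(x)=1-x_1$, node $n$ owns $f_2(x)=3x_1-x_2-1$, and the other nodes own no constraint. Then
$$x^*(\emptyset)=x^*(\{2\})=(0,0),\qquad x^*(\{1\})=(1,1),\qquad x^*(\{1,2\})=(1,2).$$
The second constraint is slack at the origin. It becomes active only at time $D$, when the first constraint reaches node $n$, and it arrives at node $1$ at time $2D$. Thus $J_1(0)=J_1(2D-1)=1$, whereas $J^*(C)=2$.

*Example 2 (The active set can settle after the value):* Let $f(x,\delta)=x_1-\delta$, with $\delta$ uniform on $\{0,1\}$, and let two nodes own one sample each. Every subproblem has the origin as its minimizer, so both local values are optimal at time $0$. However, for $\omega=(0,1)$ we have $A_2(0)=\emptyset$ and $\mathtt{ac}(C)=\{1\}$. The hypothesis $N>d$ in Remark 1 therefore cannot be dropped.

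## VI. Conclusion

We proved the convergence theorem for active constraints consensus under its original hypotheses of unique minimizers and strong connectivity, using general position only for the message bound. A segment argument shows that an update either raises the value or preserves the minimizer and its active constraints. Applied along a walk through the owner of each constraint, this alternative yields the optimal value, the solution, the active set, and the stopping rule.

## VII. Appendix

### Lexicographic Tie-Breaking

Lexicographic tie-breaking is suggested in [2] for programs whose minimizers are not unique. For compact $X$, the proofs above cover this variant. Replace $a^\top x$ by $\varphi(x)=(a^\top x,x_1,\dots,x_d)$, ordered lexicographically, and let $J^*(H)$ be the least value of $\varphi$ on the feasible set. It is attained, by successive minimization over compact sets, and it is attained at a single point because $\varphi$ is injective.

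The map $\varphi$ is linear, and the order is preserved by addition and by positive scaling. Hence $\varphi(y)\le\varphi(x)$ implies $\varphi(z)\le\varphi(x)$ for all $z\in[x,y]$, and the proof of Proposition 1 is unchanged. Proposition 2 becomes immediate, since the program with the added constraint attains its minimum whenever it is feasible and $\varphi$ is injective.

Propositions 3 and 4 and Corollary 5 follow as before, with the vector-valued $J^*$ used throughout, including in Definition 4 and in the value-based exit test. The scalar objective is the first component of $\varphi$, so Proposition 4(ii) holds for it as well.

## References

Statement numbers for [3], [4], and [6] refer to the arXiv versions.

[1] G. C. Calafiore. Random convex programs. *SIAM J. Optim.*, 20(6):3427–3464, 2010.

[2] L. Carlone, V. Srivastava, F. Bullo, and G. C. Calafiore. A distributed algorithm for random convex programming. In *Int. Conf. on Network Games, Control and Optimization*, 2011.

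[3] G. Notarstefano and F. Bullo. Distributed abstract optimization via constraints consensus: Theory and applications. *IEEE Trans. Automatic Control*, 56(10):2247–2261, 2011. arXiv:0910.5816.

[4] L. Carlone, V. Srivastava, F. Bullo, and G. C. Calafiore. Distributed random convex programming via constraints consensus. *SIAM J. Control Optim.*, 52(1):629–662, 2014. arXiv:1207.6226.

[5] M. Bürger, G. Notarstefano, and F. Allgöwer. A polyhedral approximation framework for convex and robust distributed optimization. *IEEE Trans. Automatic Control*, 59(2):384–395, 2014. arXiv:1303.6092.

[6] M. Chamanbaz, G. Notarstefano, and R. Bouffanais. Randomized constraints consensus for distributed robust linear programming. arXiv:1706.00488, 2017.

[7] G. Notarstefano, I. Notarnicola, and A. Camisa. Distributed optimization for smart cyber-physical networks. *Foundations and Trends in Systems and Control*, 7(3):253–383, 2019. arXiv:1906.10760.
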